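# A Chebyshev Threshold for Escaping Gradient Starvation with Zero-Respecting Methods in Bilevel Weighted ℓ₁ Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much can be gained from the biactive selection policy in the adjoint subgradient oracle of Pérez-Aros, Vilches and Villacís for learning feature-wise $\ell_1$ weights. We consider zero-respecting methods, which keep a hyperparameter at its initial value until the oracle returns a nonzero entry for it. Let $\kappa>1$ bound the condition number of the training loss, and let $T_k$ be the Chebyshev polynomial of degree $k$. At points where the support-restricted subgradient vanishes, $k$ oracle calls guarantee a decrease of the validation loss, in the worst case, exactly when a normalized slope exceeds $1/T_k\big(\frac{\kappa+1}{\kappa-1}\big)$. The lower bound is an explicit weighted Lasso problem with $k+1$ features, and it covers all policies, step sizes and query points. For methods that also follow the signs of the subgradients, it holds on an open set of data at every slope level below the threshold. Finally, for each $\kappa>1$ and each positive acceptance threshold, we give a two-feature problem on which their trust-region method stalls away from stationarity, from an open set of initial points and under every policy.

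**Keywords:** Bilevel Optimization, Gradient Starvation, Lower Bounds, Weighted Lasso, Chebyshev Polynomials

**MSC Classification:** 90C26, 49J52, 90C60, 65K10, 62J07

## 1 Introduction

We consider sparse models in which every feature has its own regularization weight, chosen to minimize a validation loss. The resulting bilevel problem is

$$\min_{x\in\mathbb R^p}\ \Phi(x):=L(S(x)),\qquad S(x):=\operatorname*{arg\,min}_{y\in\mathbb R^p}\Big\{F(y)+\sum_i\psi(x_i)|y_i|\Big\},\tag{1}$$

where $F$ is the training loss, $L$ is the validation loss, and $\psi$ maps hyperparameters to weights.

A coordinate is *biactive* when its coefficient is zero and its weight lies exactly at the activation threshold. Implicit differentiation on the support [2] gives such a coordinate a zero subgradient entry, so its weight is not updated. Pérez-Aros, Vilches and Villacís [1] call this *gradient starvation*. They show that any subset of the biactive coordinates may be added to the adjoint system. They propose a sign-consistent policy for choosing the subset, and use it in a normalized subgradient method (`NBA`) and a trust-region method (`NTRBA`). Their experiments show descent where the support-restricted rule stalls. They do not prove a descent property, and they leave convergence rates for `NTRBA` open.

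We ask what the best possible policy can guarantee, even when the outer method combines several selections. Let $\kappa>1$ bound the condition number of $F$, and set

$$\theta:=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \varepsilon_k=\varepsilon_k(\kappa):=\frac1{\cosh k\theta}=\frac{1}{T_k\big(\frac{\kappa+1}{\kappa-1}\big)}.\tag{2}$$

We measure nonstationarity by a *relative slope* $\tau\in[0,1]$, which is positive exactly when a descent direction exists. We call a point *starved* if its support-restricted subgradient is zero. A method is *zero-respecting* if it changes only hyperparameters that have received a nonzero subgradient entry. Both methods of [1] are of this type.

Our main result is that the best zero-respecting method needs, in the worst case, exactly

$$1+\Big\lfloor\frac{\operatorname{arcosh}(1/\tau_0)}{\theta}\Big\rfloor\tag{3}$$

oracle calls to obtain any decrease from a starved point with $\tau\ge\tau_0$. For large $\kappa$ and small $\tau_0$, this is about $\frac12\sqrt\kappa\ln(2/\tau_0)$. For $\kappa=10^4$ and $\tau_0=1/2$, it equals $66$.

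The bound concerns methods that follow the oracle. It is not a computational hardness statement: a method that also changes weights with no subgradient signal can avoid it (Remark 3).

### 1.1 On lower bounds for subgradient methods

Functions that reveal one coordinate per query go back to Nemirovski and Yudin [3]; see also [4]. The term zero-respecting is taken from [5]. The lower bounds of [6] for smooth bilevel problems count gradients and Hessian–vector products. In our setting each call solves the lower-level problem and the adjoint system exactly, so the factor $\sqrt\kappa$ in (3) does not come from those solves. Hardness of global optimization is known for bilevel programs [7] and for scalar Lasso tuning [8], but it does not address the first decrease from a nonstationary point.

Descent methods that use one subgradient per step can fail on nonsmooth functions, with line searches [9, 10] and with trust regions [11, 12]. For problems constrained by variational inequalities, the remedy in [12] is a model built from all subsets of the nearly biactive indices. Other recent methods for nonsmooth bilevel problems appear in [13, 14]. We know of no earlier bound, in terms of conditioning, on how many selections are needed.

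The closest work is [1], whose oracle we analyze. We use two classical tools: the correspondence between Green's matrices and tridiagonal matrices [15], and the Chebyshev argument for the decay of inverses of band matrices [16]. The paper is organized as follows:

- Section 2 describes the oracle, the relative slope and the classes of methods.
- Section 3 proves the lower bounds, first for an explicit problem (Theorem 4) and then for sign-respecting methods on an open set of data (Theorem 5).
- Section 4 gives a policy that attains (3) at starved points (Theorem 7). It also gives upper bounds at arbitrary points, which are exact for a single call.
- Section 5 shows that `NTRBA` has no general guarantee of convergence to stationarity, whatever policy it uses (Theorem 11).

## 2 Preliminaries from Sensitivity Analysis

For a positive definite matrix $H$, we write $\langle u,v\rangle_H=\langle u,Hv\rangle$ and $\|u\|_H^2=\langle u,u\rangle_H$. Vector inequalities are entrywise, $e_j$ is a coordinate vector, and $t_+=\max\{t,0\}$. The following assumption holds throughout.

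**Assumption 1** The function $F$ is $C^2$, with $\mu I\preceq\nabla^2F\preceq\Lambda I$ and $0<\mu<\Lambda$; we set $\kappa=\Lambda/\mu$. The functions $L$ and $\psi$ are $C^1$, with $\psi>0$ and $\psi'>0$.

Under this assumption, $S$ is single-valued and locally Lipschitz [1, Theorem 2].

### 2.1 Directional derivatives and the adjoint oracle

Fix $x$, and let $y=S(x)$ and $\lambda_i=\psi(x_i)$. The lower-level optimality conditions are

$$|\nabla_iF(y)|\le\lambda_i,\qquad -\nabla_iF(y)=\lambda_i\operatorname{sign}y_i\quad\text{if }y_i\ne0.\tag{4}$$

Define the support, the biactive set and their union by

$$\mathcal I=\{i: y_i\neq0\},\qquad \mathcal B=\{i:y_i=0,\ |\nabla_iF(y)|=\lambda_i\},\qquad \mathcal J=\mathcal I\cup\mathcal B.$$

For $i,j\in\mathcal J$, put

$$\sigma_i=-\operatorname{sign}\nabla_iF(y),\qquad H_{ij}=\sigma_i\sigma_j\nabla^2_{ij}F(y),\qquad c_i=-\sigma_i\nabla_iL(y).$$

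The spectrum of $H$ lies in $[\mu,\Lambda]$. Let $\mathcal K=\{z\in\mathbb R^{\mathcal J}:z_{\mathcal B}\ge0\}$, and let $z(d)$ minimize $\frac12\|z\|_H^2-\langle d,z\rangle$ over $\mathcal K$. It is the unique solution of

$$z\in\mathcal K,\qquad (Hz-d)_{\mathcal I}=0,\qquad (Hz-d)_{\mathcal B}\ge0,\qquad \langle Hz-d,z\rangle=0.\tag{5}$$

In particular, $\|z(d)\|_H\le\|d\|_{H^{-1}}$, and $z(Hz)=z$ for $z\in\mathcal K$. The next formula is standard; Appendix A contains a proof.

**Lemma 1** *For $\xi\in\mathbb R^p$, let $d_i=-\psi'(x_i)\xi_i$ for $i\in\mathcal J$. Then $\Phi'(x;\xi)=-\langle c,z(d)\rangle$.*

We call $d\in\mathbb R^{\mathcal J}$ a *descent vector* if $\langle c,z(d)\rangle>0$. Its associated descent direction has $\xi_i=-d_i/\psi'(x_i)$ on $\mathcal J$ and $\xi_i=0$ elsewhere.

A *selection* is a set $\mathcal S$ with $\mathcal I\subseteq\mathcal S\subseteq\mathcal J$. Given $x$ and $\mathcal S$, the oracle of [1, Corollary 13 and Algorithm 1] returns the vector $h$ with

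$$h_i=\psi'(x_i)\,q^{\mathcal S}_i,\qquad q^{\mathcal S}_{\mathcal S}=H_{\mathcal S\mathcal S}^{-1}c_{\mathcal S},\qquad q_i^{\mathcal S}=0\quad(i\notin\mathcal S).\tag{6}$$

The Forward–Backward step size of [1] cancels in this formula. A *policy* is any rule for choosing $\mathcal S$.

### 2.2 Relative slope and classes of methods

**Definition 1** The point $x$ is *starved* if $q^{\mathcal I}=0$, that is, if $c_{\mathcal I}=0$. With $\Theta:=\|c\|_{H^{-1}}$, the *relative slope* at $x$ is

$$\tau(x):=\Theta^{-1}\max\{\langle c,z\rangle: z\in\mathcal K,\ \|z\|_H\le1\},$$

and $\tau(x):=0$ if $c=0$.

Since $z(\cdot)$ maps onto $\mathcal K$, a descent direction exists if and only if $\tau(x)>0$.

Let $q^*:=z(c)$ and $\mathcal S^*:=\mathcal I\cup\operatorname{supp}q^*$. By (5), we have $\langle c,z\rangle\le\langle q^*,z\rangle_H$ on $\mathcal K$, with equality at $z=q^*$. Together with the equations in (5), this gives

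$$q^*=q^{\mathcal S^*},\qquad \langle c,q^*\rangle=\|q^*\|_H^2=\tau^2\Theta^2.\tag{7}$$

The selection $\mathcal S^*$ is sign-consistent in the sense of [1], because $q_i^*>0$ on $\mathcal S^*\cap\mathcal B$.

**Remark 1** The steepest descent rate with respect to the weights, $\max_{\|d\|\le1}\langle c,z(d)\rangle$, lies between $\tau\Theta/\sqrt\Lambda$ and $\tau\Theta/\sqrt\mu$. Since $\|q^{\mathcal S}\|_H\le\|q^{\mathcal J}\|_H=\Theta$, the number $\max_{\mathcal S}\|q^{\mathcal S}\|$ lies between $\Theta/\sqrt\Lambda$ and $\Theta/\sqrt\mu$. Thus, within a factor $\sqrt\kappa$, the relative slope is the steepest descent rate divided by the largest adjoint norm.

**Definition 2** Let $x^0$ be an initial point and $h^1,\dots,h^k$ oracle outputs. With respect to these outputs, a point $x$ is

- *zero-respecting* if, whenever $x_i\ne x_i^0$, some $t$ has $h_i^t\ne0$;
- *sign-respecting* if, whenever $x_i\ne x_i^0$, some $t$ has $(x_i-x_i^0)h_i^t<0$.

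A method has either property if all its iterates, trial points and query points have it with respect to the outputs received earlier.

No other restriction is imposed. The method may know all the data, evaluate $\Phi$ freely, and take nonmonotone steps. `NBA`, `NTRBA`, heavy-ball momentum and proximal bundle methods are sign-respecting on $\mathbb R^p$, since their steps are nonpositive combinations of earlier subgradients. Positive diagonal rescaling of the steps preserves this property. BFGS with a diagonal initial matrix is zero-respecting.

## 3 Lower bounds for arbitrary selection policies

In this section $k\ge1$ and $\psi=\exp$, and the $k+1$ features are indexed by $0,\dots,k$.

### 3.1 A Hessian with one-sparse adjoints

Let $\nu_0=\nu_k=1/\sqrt2$, and let $\nu_i=1$ for $0<i<k$. With $\theta$ as in (2), define

$$\phi_i=\nu_i\cosh i\theta,\qquad \chi_i=\nu_i\cosh(k-i)\theta,\qquad \Gamma_{ij}=\phi_{\min\{i,j\}}\,\chi_{\max\{i,j\}}.$$

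We also set

$$a^0=\Gamma e_0,\qquad \alpha_j=\phi_0/\phi_j,\qquad \bar\sigma=(1,\dots,1,-1),\qquad C=\{y:\bar\sigma_iy_i\ge0\text{ for all }i\}.$$

The following properties are proved in Appendix B.

**Lemma 2**

*(i) The matrix $\Gamma$ is positive definite with condition number $\kappa$. Its inverse has nonpositive off-diagonal entries, and $\Gamma^{-1}\nu>0$.*

*(ii) For every nonempty index set $\mathcal S$, with $j=\min\mathcal S$, we have $\Gamma_{\mathcal S\mathcal S}^{-1}a^0_{\mathcal S}=\alpha_je_j$ and $\Gamma_{\mathcal S\mathcal S}^{-1}\nu_{\mathcal S}>0$.*

*(iii) For every $y\in C$ and every $j$, we have $\langle a^0,y\rangle\ge\alpha_j(\Gamma y)_j$.*

For a symmetric matrix $Q$ near $\Gamma$ and a vector $a$ near $a^0$, consider problem (1) with

$$F(y)=\tfrac12\langle y,Qy\rangle-\langle b,y\rangle,\qquad L(y)=\tfrac12(\langle a,y\rangle+\beta)^2,\qquad x_i^0=\ln\nu_i,\tag{8}$$

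where $b_i=\bar\sigma_i\nu_i$ and $\beta=\alpha_k\nu_k/2$. Up to a constant, $F$ is a least-squares loss, from which a small ridge term can be split off. The loss $L$ corresponds to one validation sample.

By (4), $S(x^0)=0$ and every coordinate is biactive, with $\sigma=\bar\sigma$. Hence $x^0$ is starved and $\Phi(x^0)=\beta^2/2$. Taking $z$ along $e_k$ in Definition 1 gives

$$\tau(x^0)\ge\frac{a_k}{\sqrt{Q_{kk}}\,\|a\|_{Q^{-1}}}.\tag{9}$$

At $(Q,a)=(\Gamma,a^0)$, the right-hand side equals $\Gamma_{0k}/\sqrt{\Gamma_{00}\Gamma_{kk}}=\varepsilon_k$.

The next lemma controls the lower-level solution for all hyperparameters, including those far from $x^0$.

**Lemma 3** *For all $(Q,a)$ in a neighborhood of $(\Gamma,a^0)$, we have $\min\Phi=0$, and the following hold for every $x$ and $y=S(x)$:*

*(i) $y\in C$, and $\sigma_i=\bar\sigma_i$ for all $i\in\mathcal J$.*

*(ii) If $Qy<0$, then $\bar\sigma_i(x_i-x_i^0)>0$ for all $i$.*

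*Proof* We may assume that $Q$ is positive definite, that $Q$ and $a$ have positive entries, and that $\beta Q_{kk}/a_k<\nu_k$. For $y=-(\beta/a_k)e_k$, the vector $b-Qy$ then has the strict sign pattern $\bar\sigma$. So $y$ satisfies (4) with $\lambda_i=|(b-Qy)_i|>0$. Since $L(y)=0$, we get $\min\Phi=0$.

For (i), we first claim that $(b-Qy)_i\ge0$ for all $i<k$ and all $x$, provided $Q$ is close enough to $\Gamma$. By (4),

$$y_j(b-Qy)_j\ge0\quad\text{for all }j.$$

Summing these inequalities bounds $y$ uniformly in $x$ and in $Q$ near $\Gamma$. Suppose the claim fails along a sequence $Q\to\Gamma$. Passing to a subsequence, we obtain an index $i<k$ and vectors $y$ and $u=\Gamma y$ with

$$u_i\ge\nu_i,\qquad y_i\le0,\qquad y_j(b_j-u_j)\ge0\quad\text{for all }j.$$

Let $m=\max_ju_j/\nu_j\ge1$. At any maximizing index $j$, Lemma 2(i) gives

$$y_j=(\Gamma^{-1}u)_j\ge m(\Gamma^{-1}\nu)_j>0,$$

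and hence $u_j\le b_j\le\nu_j$. Thus $m=1$ and $i$ is a maximizing index. This contradicts $y_i\le0$ and proves the claim.

By the claim and (4), $y_i\ge0$ for $i<k$. If $(b-Qy)_k>0$, then (4) gives $y_k\ge0$. In that case $Qy\ge0$, so $(b-Qy)_k<0$, a contradiction. Hence $(b-Qy)_k\le0$ and $y_k\le0$, which completes (i).

For (ii), let $u=Qy<0$. For $i<k$, condition (4) gives $\lambda_i\ge\nu_i-u_i>\nu_i$. Also $y_k<0$, since otherwise $u\ge0$. Therefore $\lambda_k=\nu_k+u_k<\nu_k$. □

### 3.2 A lower bound for zero-respecting methods

For $(Q,a)=(\Gamma,a^0)$, any decrease requires changing all $k+1$ weights, while each call has at most one nonzero entry.

**Theorem 4** *Let $\kappa>1$ and $k\ge1$, and consider (8) with $(Q,a)=(\Gamma,a^0)$. The point $x^0$ is starved, $\tau(x^0)=\varepsilon_k$, and $\Phi(x^0)>0=\min\Phi$. For any $k$ oracle calls, at arbitrary points and with arbitrary selections, every zero-respecting point $x$ satisfies $\Phi(x)\ge\Phi(x^0)$.*

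*Proof* Inequality (9) gives $\tau(x^0)\ge\varepsilon_k$. Conversely, for $y\in C$, Lemma 2(iii) yields

$$-\langle a^0,y\rangle\le-\alpha_k\langle e_k,y\rangle_\Gamma\le\alpha_k\sqrt{\Gamma_{kk}}\,\|y\|_\Gamma.$$

Since $\alpha_k=\Gamma_{0k}/\Gamma_{kk}$, we obtain $\tau(x^0)=\varepsilon_k$.

At any point, with lower-level solution $y$, formula (6) reads

$$h_i=-\lambda_i\sigma_i\,(\langle a,y\rangle+\beta)\,\big(Q_{\mathcal S\mathcal S}^{-1}a_{\mathcal S}\big)_i\qquad(i\in\mathcal S).\tag{10}$$

By Lemma 2(ii), $h$ has at most one nonzero entry. After $k$ calls, a zero-respecting point therefore agrees with $x^0$ in at least one coordinate.

Now suppose that $\Phi(x)<\Phi(x^0)$. Then $\langle a^0,S(x)\rangle<0$. Lemmas 3(i) and 2(iii) give $\Gamma S(x)<0$. By Lemma 3(ii), $x$ differs from $x^0$ in every coordinate, so it is not zero-respecting. □

Lemma 2(ii) holds for every index set. The theorem therefore remains true when biactivity is detected with a tolerance of any size, as in the experiments of [1].

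**Remark 2** (Other designs) The same argument applies to the autoregressive design $\Gamma_{ij}=r^{|i-j|}$ with $0<r<1$. Here one takes $\phi_i=r^{-i}$, $\chi_i=r^i$ and $\nu=(1,\dots,1)$, and the relative slope is $r^k$. The hyperbolic cosines serve only to obtain the optimal constant.

### 3.3 A lower bound on an open set of data

The exact zeros in (10) disappear when the data are perturbed. We now choose a perturbation that gives the new entries the wrong sign.

**Theorem 5** *Let $\kappa>1$, $k\ge1$ and $\tau_0<\varepsilon_k(\kappa)$. For a suitable $\beta>0$, there is a nonempty open set of pairs $(Q,a)$, with $Q$ positive definite of condition number less than $\kappa$, for which (8) has the following properties. The point $x^0$ is starved, $\tau(x^0)>\tau_0$ and $\min\Phi=0$. No sign-respecting method started at $x^0$ decreases $\Phi$ below $\Phi(x^0)$ within $k$ oracle calls.*

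*Proof* Choose $\kappa'\in(1,\kappa)$ with $\varepsilon_k(\kappa')>\tau_0$, and build $\Gamma$ and $\beta$ from $\kappa'$. By (9) and Lemma 3, all assertions except the last hold near $(\Gamma,a^0)$.

*Step 1 (Two open conditions).* Consider the following properties of $(Q,a)$:

(a) For each nonempty $\mathcal S$, the vector $Q_{\mathcal S\mathcal S}^{-1}a_{\mathcal S}$ is negative at every index other than $\min\mathcal S$.

(b) Every $y\in C\setminus\{0\}$ satisfies $\langle a,y\rangle>0$ or $Qy<0$.

Both are open conditions. For (b), this follows from compactness of the unit sphere in $C$.

Take $Q=\Gamma$ and $a=a^0-\delta\nu$ with $\delta>0$ small. Lemma 2(ii) gives (a). For (b), put $n=\Gamma^{-1}\nu>0$ and $u=\Gamma y$, so that

$$\langle a,y\rangle=u_0-\delta\langle n,u\rangle.$$

By Lemma 2(iii), $u_j\le u_0/\alpha_j$ for every $j$. There are three cases:

- If $u_0<0$, then $u<0$.
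- If $u_0=0$, then $u\le0$ and $u\neq0$, so $\langle a,y\rangle>0$.
- If $u_0>0$, then $\langle a,y\rangle\ge u_0\big(1-\delta\sum_jn_j/\alpha_j\big)>0$ for small $\delta$.

Thus (a) and (b) hold on a nonempty open subset of any neighborhood of $(\Gamma,a^0)$.

*Step 2 (Induction on the calls).* Suppose that a query point $x$ satisfies $\langle a,S(x)\rangle\ge0$. By (10), Lemma 3(i) and (a), its output has $\bar\sigma_ih_i<0$ for at most one index.

Let $x$ be sign-respecting for at most $k$ such outputs. Then $\bar\sigma_i(x_i-x_i^0)>0$ for at most $k$ indices. Lemma 3(ii) excludes $QS(x)<0$, so (b) gives $\langle a,S(x)\rangle\ge0$.

By induction from $S(x^0)=0$, this inequality holds at every point generated within $k$ calls. It implies $\Phi(x)\ge\beta^2/2=\Phi(x^0)$. □

## 4 On optimal selection policies

We return to a general problem satisfying Assumption 1. All calls in this section are made at the initial point.

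### 4.1 Nested selections

Fix a selection $\mathcal C$, and let $\mathcal N=\mathcal J\setminus\mathcal C$. Eliminating the block $\mathcal C$ gives

$$G=H_{\mathcal N\mathcal N}-H_{\mathcal N\mathcal C}H_{\mathcal C\mathcal C}^{-1}H_{\mathcal C\mathcal N},\qquad g=(c-Hq^{\mathcal C})_{\mathcal N}.$$

The spectrum of $G$ lies in $[\mu,\Lambda]$, because $G^{-1}$ is a principal submatrix of $H^{-1}$. Moreover, $\Theta^2=\|q^{\mathcal C}\|_H^2+\|g\|_{G^{-1}}^2$.

For $U\subseteq\mathcal N$, let $v^U$ be the $\mathcal N$-block of $q^{\mathcal C\cup U}$, and put $E(U)=\|v^U\|_G^2$. The vector $v^U$ is supported on $U$ and solves $G_{UU}v^U_U=g_U$. Hence

$$\langle v^U,w\rangle_G=\langle g,w\rangle\quad\text{whenever }\operatorname{supp}w\subseteq U.\tag{11}$$

For $U'\subseteq U$, it follows that

$$\langle v^U,v^{U'}\rangle_G=E(U'),\qquad \|v^U-v^{U'}\|_G^2=E(U)-E(U'),\qquad \frac{\|g_U\|^2}{\Lambda}\le E(U)\le\Theta^2.\tag{12}$$

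The policy below first selects every biactive coordinate. It then drops those that have already received a signal.

**Algorithm 1** Nested Biactive Selection

**Require:** a selection $\mathcal C$, an integer $k\geq1$, and a rule (Z) or (S).

1. Set $U_0=\mathcal J\setminus\mathcal C$.
2. For $t=0,\dots,k-1$, call the oracle with $\mathcal S=\mathcal C\cup U_t$ to obtain $h$, and set
   - (Z) $U_{t+1}=\{i\in U_t:h_i=0\}$, or
   - (S) $U_{t+1}=\{i\in U_t:h_i\ge0\}$.
3. Return all $k$ outputs.

Apart from ties, rule (S) is the deletion step of [1, Definition 2], which also occurs in active-set methods [17]. We will apply it to coordinates whose activation does not help, and keep every intermediate adjoint.

**Lemma 6**

*(i) Under rule (Z), $E(U_k)\le\varepsilon_k^2\,\Theta^2$.*

*(ii) Under rule (S), if $g\le0$, then $\|g_{U_k}\|^2\le\Lambda(1-\kappa^{-1/2})^k\,\Theta^2$.*

*Proof* Write $v^t=v^{U_t}$ and $E_t=E(U_t)$ for $0\le t\le k$.

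For (i), we may assume $E_k>0$. Then $v^0,\dots,v^k$ are nonzero and have disjoint supports. The vectors $v^t/\|v^t\|$ are therefore orthonormal, and the matrix

$$A_{st}=\frac{\langle v^s,v^t\rangle_G}{\|v^s\|\|v^t\|}=\frac{E_{\max\{s,t\}}}{\|v^s\|\|v^t\|}\qquad(0\le s,t\le k)$$

has its spectrum in $[\mu,\Lambda]$.

By (12), the vectors $v^0-v^1,\dots,v^{k-1}-v^k,v^k$ are $G$-orthogonal. Their coordinates in the orthonormal family form the columns of an invertible bidiagonal matrix $B$, and $B^\top AB$ is diagonal. Consequently $A^{-1}=B(B^\top AB)^{-1}B^\top$ is tridiagonal.

Following the argument of [16], consider

$$\pi(s)=\varepsilon_k\,T_k\Big(\frac{\Lambda+\mu-2\mu\Lambda s}{\Lambda-\mu}\Big).$$

This polynomial satisfies $\pi(0)=1$ and $|\pi|\le\varepsilon_k$ on $[1/\Lambda,1/\mu]$. The matrix $A-A\pi(A^{-1})$ is a polynomial of degree at most $k-1$ in $A^{-1}$, so its $(0,k)$ entry vanishes. Hence

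$$A_{0k}=\big\langle A^{1/2}e_0,\ \pi(A^{-1})A^{1/2}e_k\big\rangle\le\varepsilon_k\sqrt{A_{00}A_{kk}}.$$

This says that $E_k\le\varepsilon_k\sqrt{E_0E_k}$. Since $E_0\le\Theta^2$, part (i) follows.

For (ii), let $P=U_t\setminus U_{t+1}$. Since $g\le0$ and $v^t\ge0$ outside $P$,

$$E_t=\langle g,v^t\rangle\le\|g_P\|\,\|v^t_P\|.$$

Put $V_t=E_t+\|g_{U_t}\|^2/\Lambda$. By (12), we have $2\|g_{U_t}\|^2/\Lambda\le V_t\le2E_t$ and $E_t-E_{t+1}\ge\mu\|v_P^t\|^2$. Therefore

$$V_t-V_{t+1}\ge\mu\|v_P^t\|^2+\frac{\|g_P\|^2}{\Lambda}\ge\frac{2E_t}{\sqrt\kappa}\ge\frac{V_t}{\sqrt\kappa}.$$

Iterating this inequality from $V_0\le2\Theta^2$ proves (ii). □

### 4.2 The exact threshold at starved points

**Theorem 7** *Let $x^0$ be starved, with $\tau=\tau(x^0)>\varepsilon_k$. Run Algorithm 1 with $\mathcal C=\mathcal I$ and rule (Z). Then some vector $d$, supported on coordinates where at least one of the $k$ outputs is nonzero, satisfies*

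$$\langle c,z(d)\rangle\ge\tau(\tau-\varepsilon_k)\,\Theta^2>0.$$

*In particular, some zero-respecting point $x$ has $\Phi(x)<\Phi(x^0)$.*

*Proof* Here $\mathcal N=\mathcal B$ and $g=c_{\mathcal B}$. Let $U=U_k$ and $w^*=q^*_{\mathcal B}$. Since $(Hq^*)_{\mathcal I}=c_{\mathcal I}=0$, identity (7) gives

$$\|w^*\|_G=\tau\Theta,\qquad \langle g,w^*\rangle=\tau^2\Theta^2.$$

Let $w$ minimize $\|w\|_G$ over the vectors $w\ge0$ that agree with $w^*$ outside $U$. Its optimality conditions are

$$(Gw)_i\ge0,\qquad w_i(Gw)_i=0\qquad(i\in U).$$

They imply $\langle w,w^*-w\rangle_G\ge0$, and hence $\|w^*-w\|_G\le\|w^*\|_G$.

Set $d_i=(Gw)_i$ on $\mathcal B\setminus U$, and $d_i=0$ elsewhere. By rule (Z), $d$ has the required support. The vector $z=(-H_{\mathcal I\mathcal I}^{-1}H_{\mathcal I\mathcal B}w,\ w)$ satisfies $Hz=(0,Gw)$, so it solves (5). Thus $z=z(d)$.

Since $w^*-w$ is supported on $U$, identity (11) and Lemma 6(i) give

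$$\langle c,z\rangle=\langle g,w^*\rangle-\langle v^U,w^*-w\rangle_G\ge\tau^2\Theta^2-\varepsilon_k\Theta\cdot\tau\Theta.$$

By Lemma 1, a short step in the associated direction decreases $\Phi$. □

**Corollary 8** *Fix $\kappa>1$ and $\tau_0\in(0,1]$. Consider all problems satisfying Assumption 1 with ratio $\kappa$, in any dimension, and all starved initial points with $\tau\ge\tau_0$. The least number of calls within which a zero-respecting method can always decrease $\Phi$ is given by (3).*

*Proof* With no calls, the method cannot move. For $k\ge1$, Theorems 4 and 7 show that $k$ calls suffice if and only if $\tau_0>\varepsilon_k$. This is equivalent to $k\theta>\operatorname{arcosh}(1/\tau_0)$. □

### 4.3 Descent at arbitrary points

The methods of [1] use one subgradient per step. For a single call, the threshold is exact at all points, and it is attained by an ordinary subgradient step in the weights $\lambda$.

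**Proposition 9** *If $\tau(x^0)>\varepsilon_1=\frac{\kappa-1}{\kappa+1}$, then $d=q^{\mathcal S^*}$ is a descent vector. Equivalently, for the corresponding output $h$, the direction $\xi_i=-h_i/\psi'(x_i^0)^2$ is a descent direction.*

*Proof* Let $z=z(q^*)$. Since $q^*\in\mathcal K$, condition (5) gives $\langle z,q^*\rangle_H\ge\|q^*\|^2$ and $\|z\|_H\le\|q^*\|_{H^{-1}}$. The Kantorovich inequality [18] states that

$$\|q^*\|^2\ge\sqrt{1-\varepsilon_1^2}\;\|q^*\|_H\|q^*\|_{H^{-1}}.$$

Hence the angle between $z$ and $q^*$ in the $H$-inner product is at most $\arcsin\varepsilon_1$. By (7), the angle between $q^*$ and $H^{-1}c$ is $\arccos\tau<\arccos\varepsilon_1$. The two angles sum to less than $\pi/2$, so $\langle c,z\rangle>0$. □

By Theorem 4 with $k=1$, no policy has this guarantee at $\tau=\varepsilon_1$. For more calls we have the following bounds.

**Theorem 10** *Let $x^0$ be any point with $\tau=\tau(x^0)>0$. Call the oracle with $\mathcal S^*$, and then run Algorithm 1 with $\mathcal C=\mathcal S^*$, for a total of $k+1$ calls.*

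*(i) Under rule (Z), if $\tau>\kappa\varepsilon_k$, some zero-respecting point decreases $\Phi$.*

*(ii) Under rule (S), if $k\ge2\sqrt\kappa\ln(\kappa/\tau)$, some sign-respecting point decreases $\Phi$.*

*Proof* By (5), the vector $c-Hq^*$ vanishes on $\mathcal C$ and equals $g\le0$ on $\mathcal N$. Let $U=U_k$. In both cases, Lemma 6, (12) and (7) yield

$$\|g_U\|<\frac{\sqrt\Lambda\,\tau\Theta}{\kappa}\le\mu\|q^*\|.$$

Let $z$ minimize $\frac12\|z\|_H^2-\langle q^*,z\rangle$ over the cone $\{z\in\mathcal K:z_{\mathcal N\setminus U}=0\}$. This cone contains $q^*$, so

$$\langle z,q^*\rangle_H\ge\|q^*\|^2,\qquad \mu\|z\|^2\le\|z\|_H^2=\langle q^*,z\rangle.$$

Define $d=q^*$ on $\mathcal C$, $d=0$ on $U$, and $d_i=\min\{0,(Hz)_i\}$ on $\mathcal N\setminus U$. Then $z$ solves (5), and

$$\langle c,z(d)\rangle=\langle q^*,z\rangle_H+\langle g_U,z_U\rangle\ge\|q^*\|^2-\frac{\|g_U\|\,\|q^*\|}{\mu}>0.$$

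On $\mathcal C$, the vector $d$ has the sign pattern of the first output. Each $i\in\mathcal N\setminus U$ has received a nonzero entry under (Z), and a negative entry under (S), while $d_i\le0$. A short step in the associated direction therefore has the stated property. □

By (i), removing the word "starved" from Corollary 8 changes the count by at most an additive term that depends only on $\kappa$. Also, $\theta\le2/(\sqrt\kappa-1)$. Hence, for $\kappa\ge2$ and $\tau_0\le1/\kappa$, part (ii) and Theorem 5 show that the optimal number of calls for sign-respecting methods is of order $\sqrt\kappa\ln(1/\tau_0)$.

**Remark 3** (Leaving the class) At every point with $\tau>0$, the vector $d=Hq^*$ is a descent vector, because $z(d)=q^*$. Computing it takes one convex quadratic program. This step changes the weights of unselected biactive coordinates so that they stay at their thresholds, although their subgradient entries are zero.

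## 5 On the convergence of the trust-region method

Theorem 4 with $k=1$ already gives a nonstationary point at which `NTRBA` rejects every trial step. We now show that the method also fails from an open set of initial points.

On $\mathbb R^p$, every accepted step $s$ of `NTRBA` [1, Algorithm 3] satisfies

$$s=-th\ \text{ for some }t>0,\qquad \Phi(x)-\Phi(x+s)\ge\eta\,\|h\|\,\|s\|,\tag{13}$$

where $h$ is an output (6) at $x$ and $\eta=\min\{\eta_{\rm accept},1\}$. We use only (13), so the result covers all rules for updating the radius. The mechanism is the zigzagging known from [9, 10], realized here within problem (1) with $\kappa$ arbitrarily close to one.

**Theorem 11** *Let $\kappa>1$, $\eta\in(0,1]$ and $\epsilon\in(0,1)$. There is a problem (1) with two features, $\psi=\exp$, a quadratic $F$ of condition number $\kappa$, one validation sample and $\min\Phi=0$, together with a nonempty open set $\Omega$, such that:*

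*(i) Every sequence that starts in $\Omega$, and whose nonzero steps satisfy (13) under any policy, remains in $\Omega$ and converges.*

*(ii) The closure $\overline\Omega$ contains no Clarke stationary point, and $\Phi(x')\ge(1-\epsilon)\Phi(x)>0$ for all $x,x'\in\overline\Omega$.*

*Proof* Let $\rho=\frac{\kappa-1}{\kappa+1}$, $M=18/(\eta\rho)$ and $\delta=\eta/10$. Define

$$F(y)=\tfrac12(y_1^2+y_2^2)-\rho y_1y_2-(1-\rho)y_1-2y_2,$$

$$L(y)=\tfrac12\ell(y)^2,\qquad \ell(y)=\delta+1-y_2+\big(\rho+M(1-\rho^2)\big)y_1.$$

*Step 1 (The objective and the oracle).* Put $\omega=(1-\lambda_1)+\rho(1-\lambda_2)$. When $\lambda_2<2$, substitution in (4) shows that $S(x)$ is given by

$$y_1=\frac{\omega_+}{1-\rho^2},\qquad y_2=2-\lambda_2+\rho y_1.$$

The first coordinate is biactive exactly when $\omega=0$. In this region,

$$\Phi=\tfrac12f^2,\qquad f:=\ell\circ S=\delta+\lambda_2-1+M\omega_+.$$

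In particular, $\Phi=0$ at $\lambda=(2,1-\delta)$. The oracle returns $fg^-$ if $\omega<0$, returns $fg^+$ if $\omega>0$, and may return either if $\omega=0$, where

$$g^-=(0,\lambda_2),\qquad g^+=-\big(M\lambda_1,\ (\rho M-1)\lambda_2\big).$$

Choose $r\in(0,1/10]$ so small that, on the ball $\|x\|\le r$, we have $0<f\le2\delta$ and $\min f^2\ge(1-\epsilon)\max f^2$. On this ball, the Clarke subdifferential of $\Phi$ lies in $f\cdot\operatorname{conv}\{g^-,g^+\}$, which does not contain zero. Define

$$V(x)=\frac9\eta\,\omega_+-\omega\ \ge0,\qquad \Omega=\Big\{x:\|x\|+\frac4\rho V(x)<r\Big\}.$$

The set $\Omega$ is an open neighborhood of the origin contained in the ball. This proves (ii).

*Step 2 (Accepted steps are short).* Let $x\in\Omega$, and let $s$ satisfy (13) with $h=fg^\pm$. Primes denote values at $x+s$. Since $\Phi\ge0$ and $\|g^\pm\|\ge1/2$, we have $\|s\|\le f/\eta\le1/5$. Both weights thus lie in $[1/2,3/2]$ along the step. From $\frac12(f^2-f'^2)\le f(f-f')$, we also obtain

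$$f-f'\ge\eta\,\|g^\pm\|\,\|s\|.\tag{14}$$

*Step 3 (Decrease of $V$).* Suppose first that $h=fg^-$, so that $\omega\le0$. The step lowers $\lambda_2$ by some $\Delta\ge\|s\|/2$, and $\omega'=\omega+\rho\Delta$. By (14), $M\omega'_+\le\Delta$. Hence

$$V-V'=\rho\Delta-\frac9\eta\,\omega'_+\ge\frac{\rho\Delta}2\ge\frac\rho4\|s\|.$$

Suppose next that $h=fg^+$. Both weights increase, and $\|g^+\|\ge M/2$. Inequality (14) then gives $\omega_+-\omega'_+\ge\eta\|s\|/2$. Moreover, $\omega-\omega'\le3\|s\|$. Hence

$$V-V'\ge\frac92\|s\|-3\|s\|\ge\frac\rho4\|s\|.$$

In both cases $\|x\|+4V(x)/\rho$ does not increase, so the sequence stays in $\Omega$. Its total length is at most $4V(x^0)/\rho$, so it converges. □

## 6 Conclusions and future work

We determined the exact number of adjoint subgradients that a zero-respecting method needs to leave a starved point of the weighted $\ell_1$ bilevel problem. The best single selection guarantees descent precisely above the relative slope $(\kappa-1)/(\kappa+1)$. At starved points, further selections lower this threshold at the Chebyshev rate and no faster. Thus no policy removes gradient starvation with a bounded number of calls, and no policy gives `NTRBA` a general convergence guarantee. Remark 3 shows that descent can be restored by changing the step.

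Two questions remain open. For $k\ge2$, we have not determined the exact threshold at points that are not starved. For sign-respecting methods, our upper and lower bounds differ in the leading constant.

## Appendix A Proof of Lemma 1

Let $y^t=S(x+t\xi)$ for small $t>0$. By continuity and (4), we have $y_i^t=0$ outside $\mathcal J$ and $y^t_i\ne0$ on $\mathcal I$. On $\mathcal J$, the number $-\nabla_iF(y^t)$ keeps the sign $\sigma_i$. Hence

$$\sigma_iy_i^t\ge0,\qquad \psi(x_i+t\xi_i)+\sigma_i\nabla_iF(y^t)\ge0\qquad(i\in\mathcal J).$$

The second inequality is an equality when $y_i^t\neq0$, and also when $t=0$.

The quotients $z_i^t=\sigma_i(y_i^t-y_i)/t$ are bounded, because $S$ is locally Lipschitz. Let $z$ be a cluster point as $t\downarrow0$. Then $z\in\mathcal K$. Dividing the second inequality by $t$ and passing to the limit gives $(Hz-d)_i\ge0$, with equality if $i\in\mathcal I$ or $z_i>0$.

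Thus $z$ solves (5), and so $z^t\to z(d)$. The chain rule gives $\Phi'(x;\xi)=-\langle c,z(d)\rangle$. □

## Appendix B Proof of Lemma 2

**Part (i).** Let $P$ be the transition matrix of the simple random walk on the path $0,\dots,k$, so that $(Pf)_i$ is the average of $f$ over the neighbors of $i$. Let $D=\operatorname{diag}(\nu)$. Vertex $i$ has $2\nu_i^2$ neighbors, so $X=DPD^{-1}$ is symmetric. It is nonnegative and satisfies $X\nu=\nu$. Its spectrum lies in $[-1,1]$ and contains both endpoints, since the path is bipartite.

Fix $j$, and put

$$f_i=\cosh(\min\{i,j\}\theta)\,\cosh((k-\max\{i,j\})\theta),$$

so that $\Gamma e_j=\nu_jDf$. The addition formulas give

$$(\cosh\theta)f_i-(Pf)_i=\begin{cases}0,&i\ne j,\\[2pt] \dfrac{\sinh\theta\,\sinh k\theta}{2\nu_j^2},&i=j.\end{cases}$$

Therefore

$$\big((\cosh\theta)I-X\big)\Gamma=\tfrac12(\sinh\theta\,\sinh k\theta)\,I.$$

So $\Gamma^{-1}$ is a positive multiple of $(\cosh\theta)I-X$. Part (i) follows, because $(\cosh\theta+1)/(\cosh\theta-1)=\kappa$.

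**Parts (ii) and (iii).** From the definition of $\Gamma$,

$$(a^0-\alpha_j\Gamma e_j)_i=\begin{cases}0,&i\ge j,\\ \phi_0\phi_i\,(\chi_i/\phi_i-\chi_j/\phi_j),&i<j.\end{cases}$$

The first case proves the first identity in (ii). The entries in the second case are positive, since $\chi_i/\phi_i$ is strictly decreasing in $i$. For $y\in C$ we have $y_i\ge0$ whenever $i<j$, which proves (iii).

Finally, let $R=\Gamma^{-1}$, and let $\mathcal T$ be the complement of $\mathcal S$. The Schur complement formula gives

$$\Gamma_{\mathcal S\mathcal S}^{-1}\nu_{\mathcal S}=(R\nu)_{\mathcal S}-R_{\mathcal S\mathcal T}R_{\mathcal T\mathcal T}^{-1}(R\nu)_{\mathcal T}.$$

A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse [19]. Since $R\nu>0$ and $R_{\mathcal S\mathcal T}\le0$, the right-hand side is positive. □
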